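# How Many Reconstruction Symbols Does Worst-Letter Semantic Compression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantic distortion can be measured by comparing the posterior of the meaning given an observation with its posterior given the reconstruction. We consider finite memoryless sources and the criterion in the first version of a paper by Zhao, Ma, Li, Yuan, Ye and Zhou, namely the expected value of the largest such distortion in a block. We ask how large the reconstruction alphabet must be. For continuous bounded distortion measures and a fixed positive distortion level, an alphabet of size $N$ loses $O(1/N)$ bits per letter. This order is sharp. Under total variation, for every $\theta\ge1$ we construct a source with 96 letters whose loss is of exact order $N^{-\theta}$ at all sufficiently small positive distortion levels. No finite alphabet is optimal for these sources. For smooth $f$-divergences with $f''(1)>0$, including the Kullback–Leibler divergence, we prove the weaker statement that no cardinality bound depends only on the sizes of the source alphabets.

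## 1 Introduction

A semantic communication system is judged by what the receiver infers from the symbols it is given. Zhao et al. [1] formalize this by comparing $p_{S|x}$, the distribution of the meaning given an observation, with $p_{S|y}$, its distribution given the reconstruction. A reconstruction symbol then has no meaning in advance, since $p_{S|y}$ depends on how the code uses $y$. A designer may add as many symbols as desired, and it is natural to ask when this stops helping.

For the familiar criteria, it stops early. In the information bottleneck, $|\mathcal X|+1$ symbols suffice [2]. This bound is tight for nonbinary sources [3] and improves to $|\mathcal X|$ for binary ones [4]. The bound $|\mathcal X|+1$ also holds in rate-limited persuasion [5]. Worst-case fidelity with a fixed tolerance leads to $\epsilon$-entropy [6] and to hypergraph entropy [7], where one symbol per subset of $\mathcal X$ is enough.

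Infinite supports are known in the study of joint distributions of several agents' posteriors. Extreme points of this set can have countably infinite support [8] or no atoms [9], and quadratic objectives can have optimizers with arbitrarily large finite support [10]. These results involve neither a rate nor a source code. We will use a device that appears in [9]: a relation made of the identity and a two-branch map forces a distribution to be invariant.

The first version of [1] takes the distortion of a block to be that of its worst letter and constrains its expectation. Its achievability proof exchanges the expectation with the maximum, and a later revision redefines the criterion as the maximum of the expectations. The revised criterion allows almost every block to contain a badly misinterpreted letter. We study the original one, which charges for such blocks.

In this paper, we show that the original criterion has no cardinality bound, and we determine the worst-case cost of a finite alphabet. For finite sources, continuous bounded distortion measures and a fixed positive distortion level, the rate lost with $N$ symbols is $O(1/N)$. Under total variation, every decay $N^{-\theta}$ with $\theta\ge1$ occurs for some source. To our knowledge, the question has not been considered before.

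Section 2 sets up the problem. Section 3 gives a single-letter formula, which is our tool, followed by the results on alphabet size. Section 4 treats the binary example of [1], and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Logarithms are to base 2, $h_2$ is the binary entropy function, $[n]=\{1,\dots,n\}$, and $E[Z;A]=E[Z\mathbf 1_A]$.

### 2.1 System Model

The sets $\mathcal S,\mathcal X,\mathcal Y$ of meanings, observations and reconstructions are finite. The pairs $(S_i,X_i)$ are i.i.d. with law $p_{S,X}$, and $p_X$ has full support. The encoder sends a positive integer $W=f_n(X^n,U_1)$, and the decoder outputs $Y^n=g_n(W,U_2)$. The randomness $(U_1,U_2)$ may be shared and is independent of the source.

The symbolic distortion is a function $d_o:\mathcal X\times\mathcal Y\to[0,\infty)$. The semantic distortion $d_p\ge0$ compares two distributions on $\mathcal S$. We assume throughout that $d_p(p_{S|x},\cdot)$ vanishes at $p_{S|x}$ and is finite and continuous on the convex hull of $\{p_{S|x'}:x'\in\mathcal X\}$. Let $\Delta>0$ bound it there for all $x$. Total variation (TV) always satisfies these assumptions. The Kullback–Leibler (KL) divergence does when all $p_{S|x}$ have the same support.

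### 2.2 How Is the Alphabet Enlarged?

We give each reconstruction symbol $N$ *variants*:
$$\mathcal Y_N=\mathcal Y\times[N],\qquad d_o(x,(y,l))=d_o(x,y).$$
Variants have the same symbolic cost but may induce different posteriors. To remove the symbolic constraint, take $|\mathcal Y|=1$ and $d_o=0$. Then $N$ is simply the size of the reconstruction alphabet.

### 2.3 Mathematical Formulation

**Definition 1 (Worst-Letter Rate Distortion Function).** A triple $(R,D_p,D_o)$ is achievable over $\mathcal Y_N$ if some sequence of codes satisfies $\limsup H(W)/n\le R$ and
$$\limsup_{n\to\infty}E\max_{i\le n}d_p(p_{S_i|X_i},p_{S_i|Y_i})\le D_p,\qquad \limsup_{n\to\infty}E\max_{i\le n}d_o(X_i,Y_i)\le D_o.\tag{1}$$
Let $R_N(D_p,D_o)$ be the infimum of the rates in the closure of the achievable set, and let $R_\infty=\inf_N R_N$. Without a symbolic constraint we write $R_N(D)$.

This is the operational function of the first version of [1], applied to $\mathcal Y_N$. As there, the posterior at position $i$ is induced by the code and is conditioned on $Y_i$ alone.

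**Definition 2 (Scheme).** A scheme over $\mathcal Y_N$ consists of a finite random variable $V$ independent of $(S,X)$, called the *mode*, and a channel $p_{Y|X,V}$. Its rate is $I(X;Y|V)=H(X)-H(X|Y,V)$. Its distortions in mode $v$ are
$$\tau_p(v)=\max_{(x,y):\,p(x,y|v)>0}d_p(p_{S|x},p_{S|y}),\qquad \tau_o(v)=\max_{(x,y):\,p(x,y|v)>0}d_o(x,y).\tag{2}$$

**Remark:** The posterior $p_{S|y}$ in (2) is not conditioned on $V$. Using a symbol in one mode therefore changes its meaning in all the others.

## 3 Alphabet Size in Semantic Rate-Distortion Theory

We begin by reducing codes to schemes.

**Theorem 1.** For every finite $N$,
$$R_N(D_p,D_o)=\min\{I(X;Y|V):\ E\tau_p(V)\le D_p,\ E\tau_o(V)\le D_o\},\tag{3}$$
where the minimum is over schemes over $\mathcal Y_N$ and $\min\emptyset=\infty$.

The proof is in Appendix A. The code draws one mode for the whole block and then uses the Poisson functional representation [11], as in [1], [12]. Saving rate by treating some blocks less carefully than others is familiar from variable-length compression with errors [13].

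Our first result on alphabet size holds for every source.

**Theorem 2.** Let $d_o$ take $\nu$ distinct values, let $m$ be a positive integer, and let $N\ge m\nu|\mathcal X|$. If $D_p\ge\Delta/m$ and $R_\infty(D_p,D_o)<\infty$, then
$$0\le R_N(D_p,D_o)-R_\infty(D_p,D_o)\le\frac{\Delta\,H(X)}{m\,D_p}.\tag{4}$$

Thus the loss is $O(1/N)$ for fixed $D_p>0$, whatever the number of meanings. The proof is in Appendix B. The next theorem is our main result. It shows that this order cannot be improved and that every faster polynomial order also occurs.

**Theorem 3.** Let $d_p$ be TV, with no symbolic constraint. For every real $\theta\ge1$, there are a source with $|\mathcal X|=96$ and $|\mathcal S|=102$ and positive constants $\gamma,D_0,c_1,c_2$ such that, for all $0<D\le D_0$ and $N\ge98$,
$$R_\infty(D)=H(X)-\frac D\gamma,\qquad \frac{c_1D}{N^\theta}\le R_N(D)-R_\infty(D)\le\frac{c_2D}{N^\theta}.\tag{5}$$

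The source consists of two distant groups of letters. A single maximum serves both groups, so a good scheme equalizes their distortions in each mode. The posteriors in the two groups are described by real parameters $t_1,t_2$. Equal distortion means $t_2=t_1$ in some modes and $t_2=\rho t_1\pm(1-\rho)$ in others, where $\rho=2^{-\theta}$. Further features of the source force the law of $t_1$ to be nearly invariant under a random choice between these two contractions. The invariant law is uniform for $\theta=1$ and a Cantor distribution for $\theta>1$, and $N$ atoms approximate it only to order $N^{-\theta}$.

A variation of the construction covers smooth divergences.

**Theorem 4.** Let $d_p$ be an $f$-divergence, where $f\in C^2(0,\infty)$ is convex, $f(1)=0$ and $f''(1)>0$. Impose no symbolic constraint. For every $N$, there are a source with $|\mathcal X|=96$ and $|\mathcal S|=58$ and a level $D>0$ such that $R_N(D)>R_\infty(D)$.

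This includes KL, $\chi^2$ and squared Hellinger distance. Unlike in Theorem 3, the source depends on $N$. Both theorems are proved in Appendix C.

**Remark:** The information function $R^I$ of [1] minimizes $I(X;Y)$ under bounds on $Ed_p$ and $Ed_o$. It needs at most $|\mathcal X|+1$ variants. Indeed, the reweighting in Appendix B then has to preserve only $|\mathcal X|$ probabilities and one expected distortion for each symbol of $\mathcal Y$. For KL without a symbolic constraint, $R^I$ is the information bottleneck, so Theorem 4 says that the bound of [2] has no worst-letter analogue.

**Remark:** If $Y$ determines $V$, the modes do not interact. Carathéodory's argument then leaves three modes with $|\mathcal X|$ variants each. For the sources of Theorem 3, every scheme sufficiently close to optimal must therefore share symbols between modes.

## 4 Worst-Letter Rate Distortion Function for Binary Case

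We now evaluate (3) for the example in [1]. Let $S$ be a uniform bit, and let $X$ be its output through a binary symmetric channel with $P(X=S)=q\ne\frac12$. Take $\mathcal Y=\{0,1\}$, with TV and Hamming distortion. The following result is proved in Appendix D.

**Theorem 5.** Let $\bar D=D_p/|1-2q|$ and $D_o\in[0,1]$. If $0\le\bar D<\frac12$, then
$$R_1(D_p,D_o)=1-\max\Big\{\lambda h_2(\alpha):\ \lambda,\alpha\in[0,\tfrac12],\ \lambda\le D_o,\ \lambda+\lambda\alpha(1-2\lambda)\le\bar D\Big\}.\tag{6}$$
For all $N\ge2$ and $\bar D\ge0$,
$$R_N(D_p,D_o)=1-\min\{2\bar D,D_o\}.\tag{7}$$

Take $D_o=1$. By (6), $R_1\ge1-\bar D>\frac12$ whenever $\bar D<\frac12$. At $\bar D=\frac12$, a constant output gives rate zero. The function $R_1$ therefore jumps, and (7) shows that a second variant removes the jump.

The formula for $R^I$ in [1, Theorem 3] tends to zero as $\bar D\uparrow\frac12$. Hence $R^I$ is not achievable in general under (1), contrary to Theorem 1 of the first version of [1]. This does not affect the revised criterion.

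## 5 Conclusion

Under the expected worst-letter criterion and TV, a finite source can have no optimal finite reconstruction alphabet, and the slowest possible decay of the loss is exactly $1/N$. Our sources are built for this purpose, and we make no claim about typical ones. It remains open whether a single source can rule out every finite alphabet under KL, and how few letters and meanings are needed.

## Appendix A: Proof of Theorem 1

**Achievability.** We use the following fact from the proof of [11, Theorem 1]. For finite random variables $(A,B)$, there are $Z$ independent of $A$, a positive integer $W=W(A,Z)$ and a function $g$ such that $(A,g(W,Z))$ has the law of $(A,B)$ and
$$H(W)\le I(A;B)+\log(I(A;B)+1)+4.$$

Given a scheme, include $V$ in the shared randomness. In mode $v$, apply this fact to $n$ uses of $p_{Y|X,V=v}$. Then
$$H(W)\le H(V)+H(W|V)\le nI(X;Y|V)+O(\log n).$$
Each $(V,X_i,Y_i)$ has the law of the scheme. The posterior at every position is thus $p_{S|y}$, and the two maxima in (1) are almost surely at most $\tau_p(V)$ and $\tau_o(V)$.

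**Converse.** Let $(R,D_p,D_o)$ be in the closure of the achievable set. A diagonal choice gives codes with $n\to\infty$ that meet the three bounds in the limit. Let $T=(T_p,T_o)$ be the pair of maxima in (1). It takes at most $n|\mathcal X|^2|\mathcal Y_N|^2$ values, so $H(T)=O(\log n)$. Define the random set
$$V_i=\{(x,y):\ P(Y_i=y)>0,\ d_p(p_{S|x},p_{S_i|Y_i=y})\le T_p,\ d_o(x,y)\le T_o\}.$$
It is a function of $T$ and contains $(X_i,Y_i)$ almost surely.

We have $I(X^n;Y^n)\le I(X^n;W|U_2)\le H(W)$. Since the $X_i$ are independent,
$$\sum_iI(X_i;Y_i,V_i)\le H(W)+H(T),\qquad \sum_iI(X_i;V_i)\le H(T).$$
Hence some $i=i(n)$ satisfies
$$I(X_i;Y_i,V_i)+\sqrt n\,I(X_i;V_i)\le R+o(1).$$
The triples $(X_i,Y_i,V_i)$ take values in a fixed finite set, so their laws converge along a subsequence. In the limit, $V$ is independent of $X$ and $I(X;Y|V)\le R$.

Suppose that $p(x,y,v)>0$ in the limit. Then $(x,y)\in v$, so $T_p\ge d_p(p_{S|x},p_{S_i|Y_i=y})$ on $\{V_i=v\}$. These posteriors converge to $p_{S|y}$, because $S_i-X_i-Y_i$ is a Markov chain and $P(Y=y)>0$. Maximizing over such $(x,y)$ and averaging over $v$ gives $E\tau_p(V)\le D_p$. Likewise $E\tau_o(V)\le D_o$. Taking $R=R_N(D_p,D_o)$ shows that the minimum is attained. $\square$

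## Appendix B: Proof of Theorem 2

Take a scheme with any finite number of variants that meets $(D_p,D_o)$. We modify it in three steps.

First, appending $X$ to the variant index gives a scheme with rate $H(X)$, zero semantic distortion and unchanged symbolic distortion. Use it with probability $\lambda=\Delta/(mD_p)$ and use the original scheme otherwise, on disjoint sets of variants. The rate increases by at most $\lambda H(X)$, and now $E\tau_p\le D_p-\Delta/m$.

Second, replace the mode by the pair $V'$ consisting of $\tau_o(V)$ and of $\tau_p(V)$ rounded up to $\{\Delta/m,2\Delta/m,\dots,\Delta\}$. There are at most $m\nu$ new modes. The posteriors are unchanged, both constraints hold, and $H(X|Y,V')\ge H(X|Y,V)$.

Third, fix a symbol of $\mathcal Y$. Let its variants in use have probabilities $a_l$, and let $r_l$ be the law of $(X,V')$ given variant $l$. Maximize the linear function $\sum_la_l'H_{r_l}(X|V')$ over the polytope
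$$\Big\{a'\ge0:\ \sum_la'_lr_l=\sum_la_lr_l\Big\}.$$
A maximizing vertex has at most $m\nu|\mathcal X|$ nonzero entries. Use these weights, and do the same for every symbol of $\mathcal Y$. The law of $(X,V')$ and the surviving posteriors are preserved, no support grows, and the rate does not increase. Theorem 1 now gives (4). $\square$

## Appendix C: Proofs of Theorems 3 and 4

We place the letters at points $z_x\in\mathbb R^{29}$ and define a function $d(x,z)$. Until Section C.4, the distortion between $x$ and $y$ is $d(x,E[z_X|Y=y])$, and $\tau(v)$ is its maximum in mode $v$. Section C.4 converts $d$ into TV or an $f$-divergence.

### C.1 The Source

Fix $\theta\ge1$, and put $\rho=2^{-\theta}$ and $r=4/\rho$. For $b\in\{-1,0,1\}$, let
$$\phi_b(t)=\rho_bt+(1-\rho_b)b,\qquad \rho_0=1,\quad\rho_{\pm1}=\rho.$$
List the elements of $\{-1,0,1\}\times\{-1,1\}$ as $(b_k,\sigma_k)$, $k\in[6]$. Put $q_0=0$ and $q_k=100^{k-6}$.

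A letter is $x=(j,k,i,s)\in[2]\times[6]\times[4]\times\{-1,1\}$, with probability $(q_k-q_{k-1})/16$. We call $j$ its *group* and $k$ its *shell*. Let $A_{jk}$ consist of the letters of group $j$ in shells $1,\dots,k$, so that $P(X\in A_{jk})=q_k/2$. Let $\Pi_k$ be the partition of $\mathcal X$ into $A_{1k}$, $A_{2k}$ and singletons. Then
$$G_k:=H(X|\Pi_k(X))\in[3q_k,6q_k].$$

For $k\in[6]$, writing $b=b_k$, define
$$\begin{aligned}
\xi_{1k}&=\sigma_k,&\kappa_{1k}&=q_k(1+\rho_b),&\zeta_{1k}&=(\mathbf 1_{b=1}-\mathbf 1_{b=0},\ \mathbf 1_{b=-1}-\mathbf 1_{b=0}),\\
\xi_{2k}&=\phi_b(\sigma_k),&\kappa_{2k}&=\kappa_{1k}/\rho_b,&\zeta_{2k}&=(\mathbf 1_{b\ne0}-2\cdot\mathbf 1_{b=0},\ 0).
\end{aligned}$$
Then $0<\kappa_{jk}<r$, and for all real $t$,
$$\frac{q_k}{\kappa_{1k}}+\frac{q_k}{\kappa_{2k}}=1,\qquad \kappa_{2k}(\phi_{b_k}(t)-\xi_{2k})=\kappa_{1k}(t-\xi_{1k}).\tag{8}$$

Write $z_x=(z_x',g_x)$ and $z=(u,w)$ in $\mathbb R^{25}\times\mathbb R^4$. Let $e_{ki}$ be the standard basis of $\mathbb R^{24}$, and let $o_j=(15j,0)\in\mathbb R^{25}$. There are two geometries. Both use positive parameters $L,M,\epsilon$, chosen in this order.

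*Linear geometry.* Let $\omega^1_{jk},\omega^2_{jk}$ be the vectors $\big(\kappa_{jk},0,0,\pm\sqrt{r^2-\kappa_{jk}^2}\big)$. Set
$$\|w\|_*=\max_{j,k,i}|\langle\omega^i_{jk},w\rangle|+|w_2|+|w_3|,$$
$$z'_x=(15j,\ s\,a_xe_{ki}),\qquad d(x,z)=\|z_x'-u\|_1+\epsilon\|g_x-w\|_*.$$
Letters with $i\le2$ are called *probes*. For them, $g_x=-L\omega^i_{jk}$ and $a_x=G_k-\epsilon(Lr^2+\kappa_{jk}\xi_{jk})$. All the vectors $\pm\omega^i_{jk}$ have Euclidean length $r$, so each has strictly larger inner product with itself than with any different one. We can therefore fix $L$ so large that
$$\|(t,0,0,0)+L\omega^i_{jk}\|_*=Lr^2+\kappa_{jk}t\qquad(|t|\le1).\tag{9}$$

*Quadratic geometry.* Let $\omega^1_{jk},\omega^2_{jk},\omega^3_{jk}$ be $(\kappa_{jk},-1,-1,0)$, $(\kappa_{jk},3,-1,0)$ and $(\kappa_{jk},-1,3,0)$. For any $L\ge1$, set
$$z'_x=(15j,\ s\sqrt{a_x}\,e_{ki}),\qquad d(x,z)=\|z_x'-u\|_2^2+\frac{\epsilon}{2L}\|g_x-w\|_2^2.$$
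The probes are now the letters with $i\le3$. For them, $g_x=-L\omega^i_{jk}$ and $a_x=G_k-\epsilon(L\|\omega^i_{jk}\|_2^2/2+\kappa_{jk}\xi_{jk})$.

In both geometries, the remaining letters of group $j$ and shell $k$ have $a_x=G_k-\epsilon M$ and a common vector $g_x$. Choose this vector successively for $k=1,\dots,6$ so that
$$E[z_X|X\in A_{jk}]=\big(o_j,(\xi_{jk},\zeta_{jk},0)\big).\tag{10}$$
The first component is $o_j$ automatically, by symmetry in $s$. The vectors $g_x$ depend on neither $M$ nor $\epsilon$.

Below, the constants in $O(\cdot)$ and the positive constants $c$ may depend on $\theta,L,M$. They do not depend on $\epsilon$, on $N$ or on the scheme. Let $\delta=\max_x|a_x-G_k|$, where $k$ is the shell of $x$. Then $\delta=O(\epsilon)$, and we require $\delta\le G_1/100$.

In the linear geometry, put $d_j(u)=\|u-o_j\|_1$ and $\chi=0$. In the quadratic geometry, put $d_j(u)=\|u-o_j\|_2^2$ and $\chi=1/(2L)$.

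**Lemma 1.** For $M$ large and then $\epsilon$ small, the following hold for every $z=(u,w)$ and $\tau\ge0$, with $B=\{x:d(x,z)\le\tau\}$.

- (a) If $\tau<7$ and $|B|\ge2$, then $B$ lies in one group, and $\tau\ge G_k/4$ for every shell $k$ that it meets.
- (b) If $\tau<7$ and $d_j(u)\le G_1/9$, then $B$ lies in group $j$, and $\tau\ge G_k/4$ for every shell $k$ that it meets.
- (c) If $\tau<G_k-\delta$ and $B$ contains $l\ge1$ letters of shell $k$ from one group, then $l\le4$ and $\tau\ge(1-1/l)(G_k-\delta)$.
- (d) If $B\supseteq A_{jk}$, then $\tau\ge G_k-\delta+d_j(u)$ and $\tau\ge G_k+\epsilon\big(\kappa_{jk}(w_1-\xi_{jk})+|w_2|+|w_3|\big)$.
- (e) If $z=(o_j,(t,0,0,0))$ with $|t|\le1$, then $d(x,z)\le G_k+\epsilon\big(\kappa_{jk}(t-\xi_{jk})+\chi\big)$ for all $x\in A_{jk}$.

**Proof:** The two groups are 15 apart in the first coordinate. For distinct letters $x,\tilde x$ of one group, the $\ell_1$ distance (respectively, the squared Euclidean distance) between $z_x'$ and $z'_{\tilde x}$ is at least $a_x+a_{\tilde x}$. This is at least $G_k$ if either letter is in shell $k$. The triangle inequality gives (a). It also gives (b), since $0.99-\frac19$ and $(\sqrt{0.99}-\frac13)^2$ both exceed $\frac14$.

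Two letters that differ only in $s$ have the same $g_x$. For at least one of them, the first term of $d$ is at least $a_x+d_j(u)$. This proves the first inequality in (d).

It also shows that $B$ contains no such pair from shell $k$ in (c), so $l\le4$. In the linear geometry, the distance bound above forces $l=1$. In the quadratic geometry, the $l$ vectors $z_x'-o_j$ are orthogonal, so their mean squared distance from any point is at least $(1-1/l)(G_k-\delta)$. This proves (c).

For a probe with vector $\omega$, the second term of $d$ is at least
$$\epsilon\big(Lr^2+\langle\omega,w\rangle+|w_2|+|w_3|\big)$$
in the linear geometry. In the quadratic geometry it equals
$$\epsilon\big(L\|\omega\|_2^2/2+\langle\omega,w\rangle+\|w\|_2^2/(2L)\big).$$
In the first case, $\max_i\langle\omega^i_{jk},w\rangle\ge\kappa_{jk}w_1$. In the second, this maximum is at least $\kappa_{jk}w_1+|w_2|+|w_3|$, because the triangle with vertices $(-1,-1),(3,-1),(-1,3)$ contains $[-1,1]^2$. Choosing the best $i$ and then the best $s$ proves (d).

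For probes of shell $k$, (e) follows from (9) and the last display. For the other letters of shell $k$, it holds when $M$ is large. A letter of shell $k'<k$ has $d(x,z)=G_{k'}+O(\epsilon)$, which suffices when $\epsilon$ is small. $\square$

### C.2 Good Schemes

**Lemma 2.** There is $D^*>0$, depending only on $p_X$, with the following property. For every integer $n\ge0$ and every $\lambda\in[0,1]$, some scheme with at most $2^{n+1}+96$ symbols has
$$H(X|Y,V)=\lambda D^*,\qquad E\tau\le\lambda\big(D^*+\epsilon(2r\rho^n+\chi)\big).$$

**Proof:** We first define an auxiliary law $Q$. Let $t_1=(1-\rho)\sum_{l\ge0}\rho^ls_l$, where the $s_l$ are independent uniform signs. Let $b$ be independent of $t_1$ and uniform on $\{-1,0,1\}$, and put $t_2=\phi_b(t_1)$. Draw a sign $\sigma$ with $E_Q[\sigma|t_1,b]=t_1$. Let $K\in[6]$ be the index of $(b,\sigma)$, which is uniform.

The variable $t_2$ has the law of $t_1$ both given $b=0$ and given $b\ne0$. It is therefore independent of the event $\{b=0\}$. Since each $\phi_b$ is affine, we obtain
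$$E_Q[(\xi_{jK},\zeta_{jK})\mid t_j]=(t_j,0,0),\qquad j=1,2.\tag{11}$$

The support of $t_j$ is covered by $2^n$ intervals of length $2\rho^n$. Let $J_j$ be the index of the first one that contains $t_j$, and let $\hat t_j=E_Q[t_j|J_j]$. Then $|\hat t_j|\le1$ and $|\hat t_j-t_j|\le2\rho^n$.

Now draw these variables, independently of $X$, from the law whose density with respect to $Q$ is proportional to $1/q_K$. Take $V=(K,J_1,J_2)$. Output $Y=(j,J_j)$ if $X\in A_{jK}$, and $Y=X$ otherwise. Then $H(X|Y,V)=EG_K=:D^*$.

The factor $P(X\in A_{jK}|V)=q_K/2$ cancels the density. By (10) and (11), the mean of $z_X$ given the symbol $(j,J_j)$ is therefore $(o_j,(\hat t_j,0,0,0))$. The other symbols have zero distortion. Lemma 1(e) and (8) give
$$\tau(V)\le G_K+\epsilon\big(q_K(1+\rho_b)(t_1-\sigma)+2r\rho^n+\chi\big).$$
The expectation of $q_K(1+\rho_b)(t_1-\sigma)$ is proportional to $E_Q[(1+\rho_b)(t_1-\sigma)]=0$. This proves the case $\lambda=1$.

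For general $\lambda$, add a mode of probability $1-\lambda$ in which $Y=X$. This changes no posterior. $\square$

### C.3 Arbitrary Schemes

**Lemma 3.** Let $\epsilon$ be sufficiently small. For every scheme with at most $N$ symbols, there are $\beta,\Gamma\ge0$ such that
$$E\tau-H(X|Y,V)\ge c\beta+2\epsilon\Gamma,\tag{12}$$
$$E\tau\le N^\theta\,O(\beta+\Gamma),\tag{13}$$
$$E\tau\le N^\theta\big(C_0\Gamma+O(\beta+\sqrt\beta)\big),\tag{14}$$
where $C_0$ depends only on $\theta$.

**Proof:** *Step 1: Classifying the modes.* Write $\eta(v)=H(X|Y,V=v)$. If $\tau(v)<G_1/4$, then $\eta(v)=0$ by Lemma 1(a). If $\tau(v)\ge7$, then $\eta(v)\le\log96<0.95\,\tau(v)$.

For any other mode, let $k=K(v)$ be the largest index with $\tau(v)\ge G_k/4$. By Lemma 1(a), the letters that use a symbol $y$ in this mode lie in one cell $A(v,y)$ of $\Pi_k$. Therefore
$$\eta(v)=G_k-\iota(v),\qquad \iota(v)=\sum_yp(y|v)\,D_{\rm KL}\big(p_{X|v,y}\,\big\|\,p_X(\cdot|A(v,y))\big)\ge0.\tag{15}$$
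Call such a mode *regular* if $-\delta\le\tau(v)-G_k\le G_1/10$.

We claim that every nonregular mode satisfies $\tau-\eta\ge c\tau$. If $G_k+G_1/10<\tau<7$, this follows from (15). The only remaining case is $G_k/4\le\tau<G_k-\delta$. Let $l$ be the largest number of letters of shell $k$ that share a symbol in this mode. By first revealing whether $X$ is in shell $k$, we get
$$\eta\le q_kh_2(0.01)+q_{k-1}\log40+q_k\log l\le q_k(0.14+\log l).$$
By Lemma 1(c), $l\le4$ and $\tau\ge2.97q_k\max\{\frac14,1-\frac1l\}$. For each of $l=1,2,3,4$ this gives $\eta\le0.97\tau$, which proves the claim.

Let $\mathcal R$ be the event that $V$ is regular, and put $\beta=E[\tau;\mathcal R^c]+E[\iota;\mathcal R]$. We have shown that
$$E\tau-H(X|Y,V)\ge c\beta+E[\tau-G_K;\mathcal R].\tag{16}$$

*Step 2: Using Bayes' rule.* Write $E[z_X|Y]=(u(Y),F)$, so that $F=E[g_X|Y]$. Define the events
$$\mathcal A_j=\mathcal R\cap\{X\in A_{jK}\},\qquad \mathcal B_j=\mathcal R\cap\{\operatorname{supp}p_{X|V,Y}=A_{jK}\},\qquad \mathcal C_j=\{d_j(u(Y))\le G_1/9\}.$$
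Almost surely $\mathcal B_j\subseteq\mathcal A_j$. Also $\mathcal B_j\subseteq\mathcal C_j$ by Lemma 1(d), since $\frac1{10}+\frac1{100}<\frac19$.

On $\mathcal A_j\setminus\mathcal B_j$, the posterior in (15) omits a letter of its cell, so its divergence is at least $\min_xp_X(x)$. On $\mathcal C_j\setminus\mathcal A_j$, Lemma 1(b) shows that the mode is nonregular and has $\tau\ge G_1/4$. Hence
$$P(\mathcal A_j\setminus\mathcal B_j)+P(\mathcal C_j\setminus\mathcal B_j)=O(\beta).\tag{17}$$
The event $\mathcal C_j$ is determined by $Y$, so $E[\psi(F_1)(g_X-F);\mathcal C_j]=0$ for every bounded $\psi$. With (17), this yields
$$E[\psi(F_1)(g_X-F);\mathcal B_j]=O(\beta\sup|\psi|).\tag{18}$$

*Step 3: Proof of (12).* On $\mathcal R$, define the functions of the mode
$$T_j=\xi_{jK}+\frac{\tau(V)-G_K}{\epsilon\kappa_{jK}}.$$
They satisfy $T_j\ge-O(1)$, because $\delta=O(\epsilon)$. By (8), $T_2=\phi_{b_K}(T_1)$. Lemma 1(d) gives
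$$\kappa_{jK}(T_j-F_1)\ge|F_2|+|F_3|\qquad\text{on }\mathcal B_j.\tag{19}$$
Put $\Gamma=\sum_jE[T_j-F_1;\mathcal B_j]\ge0$. Then
$$\begin{aligned}
E[\tau-G_K;\mathcal R]&=2\epsilon\sum_jE[T_j-\xi_{jK};\mathcal A_j]\\
&=2\epsilon\sum_jE[T_j-g_{X,1};\mathcal A_j]\ \ge\ 2\epsilon\Gamma-O(\epsilon\beta).
\end{aligned}$$
The first equality uses (8) and $P(\mathcal A_j|V)=q_K/2$ on $\mathcal R$. The second uses (10) and the independence of $X$ and $V$. The inequality uses (17), the lower bound on $T_j$, and (18) with $\psi=1$. For small $\epsilon$, substituting in (16) proves (12).

*Step 4: Approximate invariance.* For a bounded Lipschitz function $\psi$ on $\mathbb R$, let $\|\psi\|=\sup|\psi|+\operatorname{Lip}(\psi)$. We show that
$$\big\|E[\psi(T_j)\zeta_{jK};\mathcal A_j]\big\|_1\le\Lambda\|\psi\|,\qquad j=1,2,\tag{20}$$
for each of the two choices
$$\Lambda=O(\beta+\Gamma)\qquad\text{and}\qquad\Lambda=(2+r)\Gamma+O(\beta+\sqrt\beta).$$
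Write $\bar g=(g_{X,2},g_{X,3})$. By (18) and (19),
$$\big\|E[\psi(F_1)\bar g;\mathcal B_j]\big\|_1\le(r\Gamma+O(\beta))\|\psi\|.\tag{21}$$

For the first choice, (10) lets us replace $\zeta_{jK}$ by $\bar g$ in (20) without error. Replacing $\mathcal A_j$ by $\mathcal B_j$ and then $T_j$ by $F_1$ costs $O(\beta+\Gamma)\|\psi\|$. Now apply (21).

For the second choice, make the last two replacements first. Since $\|\zeta_{jk}\|_1\le2$, they cost at most $(2\Gamma+O(\beta))\|\psi\|$. Then condition on $(V,Y)$, which determines $\mathcal B_j$, and replace $\zeta_{jK}$ by $\bar g$. By (10), (15), Pinsker's inequality and Jensen's inequality, this costs $O(\sqrt\beta)\|\psi\|$. Again apply (21). This proves (20).

Define finite positive measures on $\mathbb R$ by
$$\mu_b(\psi)=E\big[\tfrac12q_K\psi(T_1);\ \mathcal R\cap\{b_K=b\}\big].$$
By the definition of $\zeta_{jk}$, the cases $j=1$ and $j=2$ of (20) give
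$$|\mu_{\pm1}(\psi)-\mu_0(\psi)|\le\Lambda\|\psi\|,\qquad |\mu_1(\psi\circ\phi_1)+\mu_{-1}(\psi\circ\phi_{-1})-2\mu_0(\psi)|\le\Lambda\|\psi\|.$$
With $\Phi\psi=\frac12(\psi\circ\phi_1+\psi\circ\phi_{-1})$, it follows that
$$|\mu_0(\Phi\psi)-\mu_0(\psi)|\le\tfrac32\Lambda\|\psi\|.\tag{22}$$

*Step 5: Counting symbols.* Choose $n$ with $2N\le2^n<4N$. Let $Z$ be the set of values of $F_1$, so $|Z|\le N$, and take
$$\psi(t)=\min\{\rho^n,\operatorname{dist}(t,Z)\}.$$
Since $\psi(F_1)=0$, we have $\mu_0(\psi)\le E[\psi(T_1);\mathcal A_1]\le\Gamma+O(\beta)$. Enlarging the implied constants in $\Lambda$, we may assume $\mu_0(\psi)\le\Lambda$. For $l\le n$ we have $\|\Phi^l\psi\|\le2\rho^l$. Summing (22) over these iterates gives
$$\mu_0(\Phi^n\psi)\le7\Lambda.$$

For any real $t$, the value $\Phi^n\psi(t)$ is the average of $\psi$ over the $2^n$ points
$$\rho^nt+(1-\rho)\sum_{l=0}^{n-1}\pm\rho^l.$$
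As $\rho\le\frac12$, these points are at least $2(1-\rho)\rho^{n-1}\ge2\rho^n$ apart. Each element of $Z$ is therefore at distance less than $\rho^n$ from at most one of them. At least half of the points have $\psi=\rho^n$, so $\Phi^n\psi\ge\rho^n/2$ everywhere.

It follows that $\mu_0(1)\le14\rho^{-n}\Lambda$, and
$$\tfrac12q_1P(\mathcal R)\le\sum_b\mu_b(1)\le3\mu_0(1)+2\Lambda\le44(4N)^\theta\Lambda.$$
Finally, $E\tau\le\beta+7P(\mathcal R)$. The two choices of $\Lambda$ give (13) and (14). $\square$

### C.4 Completion of the Proofs

**Proof of Theorem 3.** Use the linear geometry and fix a sufficiently small $\epsilon$. The first term of $\|\cdot\|_*$ is the support function of a centrally symmetric polygon with at most 48 vertices. Such a polygon is a Minkowski sum of at most 24 centered segments, so this term is a sum of at most 24 absolute values of linear forms. Hence there is a linear map $\Psi:\mathbb R^{29}\to\mathbb R^{51}$ with $d(x,z)=\|\Psi(z_x-z)\|_1$.

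Take $\mathcal S=[51]\times\{+,-\}$ and
$$p_{S|x}(m,\pm)=\tfrac1{102}\pm\gamma(\Psi z_x)_m,$$
where $\gamma>0$ is small enough to make all entries positive. This expression is affine in $z_x$, so
$$d_{\rm TV}(p_{S|x},p_{S|y})=\gamma\,d(x,E[z_X|Y=y]).$$

By (12) and (13), there is $c'\in(0,1)$ such that every scheme with at most $N$ symbols has $H(X|Y,V)\le(1-c'N^{-\theta})E\tau$. Theorem 1 gives
$$R_N(D)\ge H(X)-(1-c'N^{-\theta})D/\gamma.$$

Let $D\le D_0:=\gamma D^*$ and $N\ge98$. Take the largest $n$ with $2^{n+1}+96\le N$, so that $\rho^n\le(196/N)^\theta$. Lemma 2 with $\lambda=(D/\gamma)/(D^*+2\epsilon r\rho^n)$ gives
$$R_N(D)\le H(X)-\Big(1-\frac{2\epsilon r\rho^n}{D^*}\Big)\frac D\gamma.$$
Letting $N\to\infty$ identifies $R_\infty(D)$, and the two bounds give (5). $\square$

**Proof of Theorem 4.** Fix $N$. Use the quadratic geometry with $\theta=1$ and $L\ge\max\{1,6C_0N/D^*\}$.

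Suppose that a scheme with at most $N$ symbols has $E\tau-H(X|Y,V)<3\epsilon/L$. By (12), $\Gamma\le3/(2L)$ and $\beta=O(\epsilon)$. Then (12) and (14) give
$$H(X|Y,V)\le E\tau\le D^*/4+O(N\sqrt\epsilon).$$
We can therefore fix $\epsilon$ so small that every scheme with at most $N$ symbols satisfies
$$H(X|Y,V)\le\max\{D^*/2,\ E\tau-3\epsilon/L\}.\tag{23}$$
On the other hand, Lemma 2 with large $n$ gives a scheme with $H(X|Y,V)=D^*$ and $E\tau\le D^*+\epsilon/L$.

Rescale the last four coordinates so that $d$ is the squared Euclidean distance. Take $\mathcal S=[29]\times\{+,-\}$ and $p_{S|x}(m,\pm)=(1\pm\gamma z_{x,m})/58$. Taylor's formula gives, as $\gamma\to0$,
$$d_p(p_{S|x},p_{S|y})=\frac{f''(1)\gamma^2}{58}\Big(d(x,E[z_X|Y=y])+o(1)\Big),$$
uniformly over all letters and posteriors. Choose $\gamma$ so that all probabilities are positive and the $o(1)$ term is at most $\epsilon/(2L)$ in absolute value. Put
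$$D=\frac{f''(1)\gamma^2}{58}\Big(D^*+\frac{3\epsilon}{2L}\Big).$$

The scheme from Lemma 2 meets this level, so $R_\infty(D)\le H(X)-D^*$. Any scheme with at most $N$ symbols that meets it has $E\tau\le D^*+2\epsilon/L$. By (23), it has $H(X|Y,V)\le\max\{D^*/2,D^*-\epsilon/L\}<D^*$. Hence $R_N(D)>R_\infty(D)$. $\square$

## Appendix D: Proof of Theorem 5

After division by $|1-2q|$, the semantic distortion of a pair $(x,y)$ is $P(X\ne x|Y=y)$.

**Achievability of (6).** With probability $\lambda$, use a binary symmetric channel with crossover probability $\alpha$. Otherwise let $Y=X$. Correct pairs have distortion $\lambda\alpha$, and incorrect pairs have distortion $1-\lambda\alpha$. The rate is $1-\lambda h_2(\alpha)$, and the two expected distortions are at most $\lambda+\lambda\alpha(1-2\lambda)$ and $\lambda$.

**Converse for (6).** A constant output has distortion $\frac12>\bar D$, so both outputs occur. Let $a_y=P(X\ne y|Y=y)$. Since $X$ is uniform, $a_0$ and $a_1$ are both at most $\frac12$ or both at least $\frac12$.

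In the first case, let $a=\max\{a_0,a_1\}$, and let $\lambda$ be the total probability of the modes in which an error can occur. Then $\lambda\le D_o$. These modes have distortion at least $1-a$, and the others have distortion $a$. Thus
$$\bar D\ge\lambda+a(1-2\lambda)=\tfrac12-\tfrac12(1-2\lambda)(1-2a),$$
which forces $\lambda<\frac12$. Write $P(X\ne Y)=\lambda\alpha'$, with $\alpha'=0$ if $\lambda=0$, and put $\alpha=\min\{\alpha',\frac12\}$. Then $\lambda\alpha\le a$, so $(\lambda,\alpha)$ is feasible in (6). Fano's inequality gives $H(X|Y,V)\le\lambda h_2(\alpha')\le\lambda h_2(\alpha)$.

In the second case, exchange the two outputs. This preserves the rate and the semantic distortion, so the new scheme has $\lambda<\frac12$ as above. The original scheme always errs in the remaining modes. Hence $D_o\ge1-\lambda>\lambda$, and the first case applies.

**Proof of (7).** A mode with $H(X|Y,V=v)>0$ pairs some symbol with both letters. Its semantic distortion is at least $\frac12$, and its symbolic distortion is 1. Such modes have total probability at most $\lambda=\min\{2\bar D,D_o\}$, so $H(X|Y,V)\le\lambda$. Equality is attained by outputting the variant $(0,2)$ with probability $\lambda$ and $(X,1)$ otherwise. $\square$
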